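\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\MD}{\mathcal{D}}
\DeclareMathOperator{\Ldim}{LDim}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}

\title{User-Level Private Learning via Derived Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Kumar, and Manurangsi proved that a class of Littlestone dimension $d$ can be learned under user-level $(\eps,\delta)$-differential privacy from $O(\log(1/\delta)/\eps)$ users, each holding $\mathrm{poly}(d)$ samples. We give a short proof of this theorem whose only outside ingredient is uniform convergence for VC classes. It needs no item-level private learner, no globally stable learner, and no correlated sampling. The same proof covers the agnostic setting, and the number of samples per user does not depend on the failure probability.

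The combinatorial part is one lemma about the functions that agree with at least two concepts on every small set of points. This lemma yields a variant of the rank of Moran and Yan, from which each user computes an explicit distribution on a list of hypotheses. These distributions share a constant amount of mass, and a single random draw selects from them privately.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06,DKMMN06} limits how much one person's data can influence the output of an algorithm. In learning, a person often supplies many training examples. \emph{Item-level} DP hides any one of these examples, whereas \emph{user-level} DP hides all of them together. It is natural to ask how few users suffice for the stronger guarantee when each of them has plenty of data.

The classes that can be PAC learned with item-level $(\eps,\delta)$-DP are those of finite Littlestone dimension~\cite{ALMM19,BLM20}. For every such class, Ghazi, Kumar, and Manurangsi~\cite[Theorem 1]{GKM21} gave a user-level learner with error $\alpha$ and failure probability $\beta$, where $\alpha,\beta\in(0,0.1)$, that uses $O(\log(1/(\beta\delta))/\eps)$ users. The dimension $d$ affects only the number of samples per user, which is $\tilde O_\beta((d/\alpha)^{O(1)})$.

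We know of two routes to this theorem, and each begins with a substantial learning algorithm. The original proof takes the list globally stable learner of~\cite{GGKM21}, which rests on the theory of irreducible classes. It runs this learner many times, estimates how often each hypothesis appears, and applies correlated sampling followed by private selection. The second route takes an item-level DP learner with polynomial sample complexity~\cite{GGKM21,Lyu26,MY26} and applies a general reduction~\cite{BGH23} (see also~\cite{GKK23}). The reduction of~\cite{BGH23} passes through max-information, perfect generalization, and correlated sampling, and again ends with private selection. Here we prove the theorem directly from the definition of the Littlestone dimension.

\subsection{Our Results}

We prove the following form of the theorem; definitions are in Section~\ref{sec:prelim}. The case $d=0$ is trivial, since the class then has a single concept.

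\begin{theorem}\label{thm:main}
Let $\alpha,\beta,\eps,\delta\in(0,1)$. Every concept class $C$ with $\Ldim(C)=d\ge1$ has an $(\eps,\delta)$-DP $(\alpha,\beta)$-accurate learner that uses $n$ users with $m$ samples each, where
\[
n=\left\lceil\frac3\eps\ln\frac{8}{\beta\delta}\right\rceil
\qquad\text{and}\qquad
m=O\left(\frac{d^5}{\alpha^2}\log^2\frac{2d}{\alpha}\right).
\]
\end{theorem}

This contains~\cite[Theorem 1]{GKM21}. In addition, $m$ is independent of $\beta$, and the distribution need not be realizable. Our contribution is the simplicity of the proof. The exponent of $d$ is not the best known, as Table~\ref{tab:summary} shows.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|p{8.2cm}|}
\hline
Proof & \# samples/user & Results it builds on\\
\hline
\cite{GKM21} & $d^{O(1)}$ & List globally stable learner of~\cite{GGKM21}, correlated sampling, private selection\\
\hline
\cite{MY26} with \cite{BGH23} & $\tilde O(d^2)$ & Item-level DP learner, max-information bound for approximate DP, correlated sampling, private selection\\
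\hline
Theorem~\ref{thm:main} & $\tilde O(d^5)$ & Uniform convergence for VC classes\\
\hline
\end{tabular}
\caption{Three proofs that $O(\log(1/\delta)/\eps)$ users suffice, for constant $\alpha$ and $\beta$.}
\label{tab:summary}
\end{table}

\subsection*{Relation to Moran and Yan~\cite{MY26} and Other Earlier Work}

The closest work to ours, besides~\cite{GKM21}, is the item-level learner of Moran and Yan. We list the sources of each ingredient.
\begin{itemize}
\item \textbf{Rank.} The idea of adding a data-independent rank to the score in an exponential weight is due to~\cite{MY26}. So are the principles that hypotheses of higher rank form a class of smaller dimension, and that a large family produces a hypothesis of higher rank. Their analysis goes through good families and their majorities, witness sets, a greedy construction of candidates, and maps with bounded preimages between the candidates of neighboring samples. We need none of these steps. Our rank comes from iterating one operation, and our candidates are just the hypotheses of nearly maximal score.
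\item \textbf{Derived Classes.} The operation is a finitary version of the Cantor--Bendixson derivative. A class has empty derived class exactly when its extended teaching dimension~\cite{Heg95} is at most $m$. The two halves of Lemma~\ref{lem:derived} adapt two arguments of Chase and Freitag~\cite[Section 2]{CF20} from query learning. The recursion in the second half also underlies irreducibility~\cite{GGKM21,Lyu26}.
\item \textbf{Users' Distributions.} As in~\cite{GKM21}, each user puts exponential weights on a truncated list, and the analysis compares them with a population version. We need this comparison only up to a constant factor.
\item \textbf{Aggregation.} Our last step is an exponential mechanism~\cite{MT07} with a heavy dummy outcome, as in the sparse selection algorithm of~\cite{GKM20}. Pointwise minima of distributions, weighted geometrically by the size of a subsample, are used for item-level learning by Dharangutte and Sanyal~\cite{DS27}. We take such minima over sets of users.
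\end{itemize}

\subsection{Proof Overview}

Suppose that each user weights the concepts exponentially by their empirical error. By uniform convergence, the weights of two typical users agree up to a constant factor. The difficulty is that $C$ may be huge. If the users keep all of $C$, inaccurate concepts can carry most of the weight. If they keep only the concepts below an error cutoff, most of the weight can lie near the cutoff, where the users disagree about what to keep. Both problems would disappear if only $2^{\mathrm{poly}(d)}$ hypotheses were nearly optimal.

The class of singletons suggests how to arrange this. When very many singletons fit the sample, the all-zero function fits it as well, and we should prefer that function. In general, we add to $C$ the functions that agree with at least two concepts on every $m$ points, and we give them a bonus. The added functions form a class of smaller Littlestone dimension, so the step can be repeated at most $d$ times. After this there are few nearly optimal hypotheses. Otherwise, they would give rise to a function with the same empirical error as one of them and a larger bonus, which would beat the optimum.

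It follows that the distributions of all typical users dominate one common measure of mass $1/8$. To select privately, we let each set $I$ of users contribute the pointwise minimum of its distributions, scaled by $\eps^{|I|}$. Privacy and accuracy then follow by grouping the terms of this sum.

\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{GKM21}. The domain $X$ is a finite set of arbitrary size, $2^X$ is the set of functions $X\to\{0,1\}$, and a concept class is a nonempty set $C\subseteq2^X$. For a distribution $\MD$ on $X\times\{0,1\}$, put $\err_\MD(h)=\Pr_{(x,y)\sim\MD}[h(x)\ne y]$ and $\opt_\MD=\min_{c\in C}\err_\MD(c)$. We write $\err_S(h)$ for the fraction of a sample $S$ that $h$ mislabels. For a weight function $w$ and a set $E$, we write $w(E)=\sum_{h\in E}w(h)$.

A dataset is a list of users, each holding $m$ labeled examples. Adding a user to a dataset, or removing one, gives a \emph{neighbor} of it.

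\begin{defn}[Differential Privacy~\cite{DMNS06,DKMMN06}]
An algorithm $\mathsf A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathsf A(D)\in E]\le e^\eps\Pr[\mathsf A(D')\in E]+\delta$ for all neighbors $D,D'$ and all sets $E$ of outputs.
\end{defn}

A learner is \emph{$(\alpha,\beta)$-accurate} if, for every $\MD$, when all examples are drawn independently from $\MD$, its output $h\in2^X$ has $\err_\MD(h)\le\opt_\MD+\alpha$ with probability at least $1-\beta$. The definition in~\cite{GKM21} asks for this only when $\opt_\MD=0$.

\subsection{Littlestone Dimension}

Consider a complete binary tree in which each internal node is labeled by a point of $X$ and has outgoing edges labeled $0$ and $1$. Each root-to-leaf path is then a sequence of labeled examples. A class $H$ \emph{shatters} the tree if every such path is consistent with a member of $H$. The \emph{Littlestone dimension} $\Ldim(H)$~\cite{Lit88} is the largest depth of a tree that $H$ shatters, with $\Ldim(\emptyset)=-1$. It is monotone in $H$, it is at least the VC dimension, and it is at most $0$ exactly when $|H|\le1$.

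\subsection{Uniform Convergence}

The following textbook fact is the only result that we use without proof.

\begin{theorem}[{\cite{VC71,Tal94}; see~\cite[Theorem 6.8]{SB14}}]\label{thm:vc}
There is an absolute constant $c_0\ge1$ with the following property. Let $H$ have VC dimension at most $d$, let $\gamma,\zeta\in(0,1)$, and let $m\ge c_0(d+\ln(1/\zeta))/\gamma^2$. For every $\MD$, with probability at least $1-\zeta$ over $S\sim\MD^m$, all $h\in H$ satisfy $|\err_S(h)-\err_\MD(h)|\le\gamma$.
\end{theorem}

\section{Derived Classes and Rank}\label{sec:derived}

Fix $C$ with $\Ldim(C)=d$ and an integer $m\ge d$, which will be the number of samples per user.

\begin{defn}[Derived Class]
The \emph{derived class} $H'$ of $H\subseteq2^X$ consists of all $g\in2^X$ such that, for every $A\subseteq X$ with $|A|\le m$, at least two members of $H$ agree with $g$ on $A$.
\end{defn}

Note that $\emptyset'=\emptyset$, and that $G\subseteq H$ implies $G'\subseteq H'$.

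\begin{lemma}\label{lem:derived}
Let $0\le t\le m$ be an integer and suppose that $\Ldim(H)\le t$. Then
\begin{enumerate}[label=(\alph*)]
\item $\Ldim(H')\le t-1$;
\item if $H'=\emptyset$, then $|H|\le(m+1)^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $H'$ shatters a tree of depth $t$. Each path has at most $m$ points and is consistent with a member of $H'$, hence with two members of $H$. Split its leaf at a point where these two differ. Then $H$ shatters the resulting tree of depth $t+1$, a contradiction.

(b) We use induction on $t$, the case $t=0$ being clear. For each $x$, one of the classes $\{h\in H: h(x)=0\}$ and $\{h\in H:h(x)=1\}$ has dimension at most $t-1$; otherwise $H$ shatters a tree of depth $t+1$ with root $x$. So we can choose $g\in2^X$ such that $H_x=\{h\in H:h(x)\ne g(x)\}$ has dimension at most $t-1$ for every $x$. Since $g\notin H'$, there is a set $A$ of at most $m$ points on which at most one member of $H$ agrees with $g$. Every other member lies in some $H_x$ with $x\in A$. As $(H_x)'\subseteq H'=\emptyset$, induction gives $|H|\le1+m(m+1)^{t-1}\le(m+1)^t$.
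\end{proof}

Let $C_0=C$ and $C_{j+1}=(C_j)'$. By Lemma~\ref{lem:derived}(a), $\Ldim(C_j)\le d-j$ for $j\le d+1$; in particular, $C_{d+1}=\emptyset$. Our hypotheses will come from
\[
U=C_0\cup\dots\cup C_d,
\qquad\text{with}\qquad
\rank(h)=\max\{j:h\in C_j\}\in\{0,\dots,d\}.
\]

\section{Approximate-DP Learner}

Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:overlap} and~\ref{thm:aggregate} below, which are linked by the following notion.

\begin{defn}[Overlapping Learner]\label{def:overlap}
A map from samples $S$ of size $m$ to distributions $P_S$ on $2^X$ is an \emph{$m$-sample $\alpha$-accurate overlapping learner} for $C$ if, for every $\MD$, there is a distribution $Q$ on $2^X$ such that both of the following hold with probability at least $0.9$ over $S\sim\MD^m$:
\begin{itemize}
\item (Accuracy) $\err_\MD(h)\le\opt_\MD+\alpha$ whenever $P_S(h)>0$.
\item (Overlap) $P_S(h)\ge Q(h)/8$ for all $h$.
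\end{itemize}
\end{defn}

\subsection{From Rank to an Overlapping Learner}

\begin{theorem}\label{thm:overlap}
Let $\alpha\in(0,1)$ and $\Ldim(C)=d\ge1$. Then $C$ has an $m$-sample $\alpha$-accurate overlapping learner with $m=O(d^5\alpha^{-2}\log^2(2d/\alpha))$.
\end{theorem}

\begin{proof}
Put
\[
K=\frac{d+2}{\alpha},\qquad L=(m+1)^{d+1},\qquad\gamma=\frac1{K\log_2(4L)},
\]
and choose $m$ so that $m\ge c_0(d+\ln(10(d+1)))/\gamma^2$; in particular, $m\ge d$. The right-hand side is $O(d^5\alpha^{-2}\log^2(m+1))$, so there is such an $m$ of the stated size. Define $U$ and the rank as in Section~\ref{sec:derived}, using this $m$. The learner is Algorithm~\ref{alg:user}.

\begin{algorithm}[H]
\caption{Overlapping Learner, on a sample $S$ of size $m$.}\label{alg:user}
\begin{algorithmic}
\STATE Give each $h\in U$ the weight $W_S(h)=(4L)^{\rank(h)-K\err_S(h)}$, and let $M_S=\max_{h\in U}W_S(h)$
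\STATE Form the list $N_S=\{h\in U:W_S(h)>M_S/(4L)\}$
\STATE Return the distribution $P_S$ on $N_S$ that is proportional to $W_S$
\end{algorithmic}
\end{algorithm}

\paragraph{(List Size Analysis)}
We claim that $|N_S|\le L$ for every $S$. Let $G\subseteq C_j$ consist of the members of $N_S$ of rank $j$, and suppose that $g\in G'$. Then $g\in C_{j+1}$, and $g$ agrees with some $h\in G$ on all points of $S$. So $g$ has a higher rank than $h$ and the same empirical error, which gives $W_S(g)\ge4L\cdot W_S(h)>M_S$. This is impossible. Hence $G'=\emptyset$, and $|G|\le(m+1)^d$ by Lemma~\ref{lem:derived}(b). Summing over the $d+1\le m+1$ ranks proves the claim.

\medskip
Now fix $\MD$. Theorem~\ref{thm:vc} and a union bound over $C_0,\dots,C_d$ show that, with probability at least $0.9$,
\begin{equation}\label{eq:typical}
|\err_S(h)-\err_\MD(h)|\le\gamma\qquad\text{for all }h\in U.
\end{equation}
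We verify both conditions of Definition~\ref{def:overlap} for every such $S$.

\paragraph{(Accuracy Analysis)}
Let $h\in N_S$, and let $c\in C$ attain $\opt_\MD$. Comparing exponents in $W_S(h)>W_S(c)/(4L)$ gives $\err_S(h)<\err_S(c)+(d+1)/K$. By~\eqref{eq:typical} and $2\gamma\le1/K$, we get $\err_\MD(h)\le\opt_\MD+(d+2)/K=\opt_\MD+\alpha$.

\paragraph{(Overlap Analysis)}
Define
\[
W(h)=(4L)^{\rank(h)-K\err_\MD(h)},\qquad M=\max_{h\in U}W(h),\qquad N=\{h\in U:W(h)>M/L\},
\]
and let $Q$ be the distribution on $N$ that is proportional to $W$. None of these depends on $S$. Since $(4L)^{K\gamma}=2$, condition~\eqref{eq:typical} gives $W/2\le W_S\le2W$. Thus every $h\in N$ has $W_S(h)>M/(2L)\ge M_S/(4L)$, that is, $N\subseteq N_S$. The rest of $N_S$ consists of at most $L$ hypotheses, each of $W$-weight at most $M/L$. As $N$ contains a maximizer of $W$, it follows that $W(N_S)\le W(N)+M\le2W(N)$. Therefore every $h\in N$ satisfies
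\[
P_S(h)=\frac{W_S(h)}{W_S(N_S)}\ge\frac{W(h)/2}{2W(N_S)}\ge\frac{W(h)}{8W(N)}=\frac{Q(h)}8.\qedhere
\]
\end{proof}

\subsection{From an Overlapping Learner to an Approximate-DP Learner}

\begin{theorem}\label{thm:aggregate}
Let $\alpha,\beta,\eps,\delta\in(0,1)$. If $C$ has an $m$-sample $\alpha$-accurate overlapping learner, then it has an $(\eps,\delta)$-DP $(\alpha,\beta)$-accurate learner that uses $n=\lceil(3/\eps)\ln(8/(\beta\delta))\rceil$ users with $m$ samples each.
\end{theorem}

\begin{proof}
The learner is Algorithm~\ref{alg:aggregate}, which is defined for any number of users.

\begin{algorithm}[H]
\caption{Approximate-DP Learner, on users holding $S_1,\dots,S_n$.}\label{alg:aggregate}
\begin{algorithmic}
\STATE Give a dummy outcome $\bot$ the weight $w(\bot)=1/\delta$, and give each $h\in2^X$ the weight
\[
w(h)=\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}\eps^{|I|}\,\min_{i\in I}P_{S_i}(h)
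\]
\STATE Draw an outcome with probability proportional to $w$
\STATE Return it, with $\bot$ read as a fixed default hypothesis
\end{algorithmic}
\end{algorithm}

Let $Z=w(2^X)+1/\delta$ denote the total weight.

\paragraph{(Privacy Analysis)}
Take any dataset and add a user holding any sample $S$. Let $w^+$ and $Z^+$ be the new weights and their total. The new index sets are the singleton of the new user, and the old sets with the new user added. Hence
\[
w(h)\le w^+(h)\le(1+\eps)w(h)+\eps P_S(h)\qquad\text{for all }h\in2^X,
\]
while the weight of $\bot$ is unchanged. Summing gives $Z\le Z^+\le Z+\eps(w(2^X)+1)\le(1+\eps)Z$. So every set $E$ of outcomes satisfies
\[
\frac{w(E)}{Z}\le(1+\eps)\frac{w^+(E)}{Z^+}
\qquad\text{and}\qquad
\frac{w^+(E)}{Z^+}\le(1+\eps)\frac{w(E)}Z+\frac\eps Z.
\]
Since $1+\eps\le e^\eps$ and $\eps/Z\le\delta$, the algorithm is $(\eps,\delta)$-DP.

\paragraph{(Accuracy Analysis)}
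Call user $i$ \emph{good} if $S_i$ meets both conditions of Definition~\ref{def:overlap}, and \emph{bad} otherwise. Fix the samples, and let $b$ be the number of bad users. A nonempty set $I$ of good users contributes at least $\sum_h\eps^{|I|}Q(h)/8=\eps^{|I|}/8$ to $Z$. By the binomial theorem,
\[
Z\ge\frac1\delta+\frac{(1+\eps)^{n-b}-1}8\ge\frac{(1+\eps)^{n-b}}8.
\]
A hypothesis with error above $\opt_\MD+\alpha$ gets weight only from sets $I$ that consist entirely of bad users, and each such set contributes at most $\eps^{|I|}$ in total. So these hypotheses and $\bot$ together weigh at most $(1+\eps)^b-1+1/\delta\le(1+\eps)^b/\delta$. The probability of failure is thus at most $(8/\delta)(1+\eps)^{2b-n}$.

Finally, we average over the samples. The users are bad independently, each with probability at most $0.1$, and $(1+\eps)^2\le1+3\eps$. Hence the overall probability of failure is at most
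\[
\frac8\delta\left(\frac{1+0.3\eps}{1+\eps}\right)^n\le\frac8\delta\,(1-0.35\eps)^n\le\frac8\delta\,e^{-\eps n/3}\le\beta.\qedhere
\]
\end{proof}

\section{Conclusions and Future Directions}

We have derived the main theorem of~\cite{GKM21} from one lemma on shattered trees, uniform convergence, and two explicit weightings. Like that theorem, our result concerns the central model and places no bound on the running time. We have not addressed the separate results of~\cite{GKM21} on pure DP, statistical queries, and the shuffle model.

Our value of $m$ comes from estimating errors to within $\gamma=\tilde\Theta(\alpha/d^2)$. One factor of $d$ is the range of the rank, and the other is the logarithm of the list size. In the item-level setting, the finer counting of~\cite{MY26} makes these two costs add instead of multiply. Can an equally short direct proof achieve $\tilde O(d^2)$ samples per user?

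\end{document}
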